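\documentclass[a4paper]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{ex}{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\mbH}{\mathbb H}
\newcommand{\mbW}{\mathbb W}
\newcommand{\maF}{\mathcal F}
\newcommand{\maC}{\mathcal C}
\newcommand{\maL}{\mathcal L}
\newcommand{\maE}{\mathcal E}
\newcommand{\ew}{\mathbf e}
\newcommand{\ind}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\cl}{cl}

\begin{document}

\title[Product forms for matching on hypergraphs]{Product forms for the stochastic matching model on matroidal hypergraphs}
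\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the steady state of the First Come, First Matched model with i.i.d.\ arrivals on hypergraphs whose hyperedges are the bases of a matroid of rank $r$. This class contains the complete uniform hypergraphs. For $r\ge3$, we prove that the stationary law of the buffer is a product of factors, each depending only on an item and on the set of classes ahead of it, if and only if the matroid is a finite projective geometry and the arrivals are uniform on its points. We compute the law in that case. With the order of the geometry replaced by a real parameter, the resulting formula bounds the buffer size of every stable model of the class in the stochastic order. Finally, we show that a product form reappears in heavy traffic for every matroid, however many stability conditions become tight.
\end{abstract}

\maketitle

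\section{Introduction}
\label{sec:intro}

In a stochastic matching model, items of various classes arrive one at a time and wait until they can leave in a compatible group. When the groups are pairs, compatibility is described by a graph \cite{MM16}, and the steady state is well understood under the policy First Come, First Matched (\textsc{fcfm}). Following work on the bipartite model \cite{AW12,ABMW18}, Moyal, Bu\v{s}i\'c and Mairesse \cite{MBM21} proved that the word listing the classes of the waiting items has the stationary law
\begin{equation}
\label{eq:PF}
\pi(w_1\cdots w_n)=\pi(\ew)\prod_{k=1}^n\frac{\mu(w_k)}{\nu(\{w_1,\dots,w_k\})}.
\end{equation}
Here $\ew$ is the empty word, $\mu$ is the law of the arrivals, and $\nu(S)$ is the $\mu$-measure of the neighbourhood of $S$. This formula extends to multigraphs \cite{BMMR21}. It identifies the model with an order-independent loss queue, and it yields performance measures and heavy-traffic limits \cite{Com22}.

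Organ exchanges, assembly systems and quantum switches require groups of three items or more. Rahme and Moyal \cite{RM21} introduced the corresponding model on hypergraphs. They found the stability region of the complete $3$-uniform hypergraphs, and part of that region when disjoint hyperedges are deleted. They left the evaluation of performance in steady state, and the comparison of systems, as open questions. Stabilizability by policies that may postpone a matching has since been characterized by Mathieu \cite{Mat26} and by Nguyen and Bu\v{s}i\'c \cite{NB26}. Much less is known about the steady state. The exact results that we know of concern complete uniform hypergraphs with uniform arrivals: Nain, Vardoyan, Guha and Towsley computed the mean buffer size \cite{NVGT20}, and analysed the $3$-uniform case through a boundary value problem \cite{NVGT22}.

This paper asks what becomes of \eqref{eq:PF} for groups of size $r\ge3$. We answer the question when the hyperedges are the bases of a matroid. The class includes both families shown to be stable in \cite{RM21}. Our results, all for \textsc{fcfm} on this class, are the following.
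\begin{itemize}
\item Formula \eqref{eq:PF} holds, for every $r$, when the matroid is a projective geometry and $\mu$ is uniform on its points. Then $\nu(S)$ is the proportion of hyperplanes that do not contain $S$. The buffer size is distributed as the sum of one uniform and $r-1$ geometric variables, all independent (Theorem \ref{thm:proj}). To our knowledge, this is the first product form for the model of \cite{RM21} beyond graphs.
\item For $r\ge3$ there is no other case, even if the $k$-th factor may be an arbitrary function of $w_k$ and $\{w_1,\dots,w_{k-1}\}$ (Theorem \ref{thm:converse}).
\item Projective geometries are extremal. The law of their buffer size, extended to non-integer orders, stochastically bounds that of every stable model (Theorem \ref{thm:compare}).
\item In heavy traffic, every matroid has a product form at the level of its flats. The rescaled steady state converges to an explicit mixture of vectors of independent exponential variables. Any number of stability conditions may become tight, and some arrival rates may vanish (Theorem \ref{thm:heavy}).
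\end{itemize}

Several ingredients have precedents. The chain on partitions of Section \ref{sec:compare} is a relative of the Hall--Littlewood growth processes surveyed in \cite{Ful02}. Its stationary weights are those of the mass formula for vector bundles on the projective line (see \cite{HN75}), although we do not use this fact. The coupling in that section is the majorization argument of \cite{ABKU99}. The use of a distance to a cone to prove state space collapse comes from \cite{ES12}. Heavy-traffic mixtures indexed by orderings of bottlenecks are known for bipartite systems \cite{HCG23}, where they are derived from an exact product form. By Theorem \ref{thm:converse}, that route is not available here.

Section \ref{sec:prelim} collects what we need about matroids, and Section \ref{sec:model} describes the model and its dynamics. Exact product forms are treated in Section \ref{sec:PF}, the comparison of systems in Section \ref{sec:compare}, and heavy traffic in Section \ref{sec:heavy}. Section \ref{sec:conclu} lists some open questions.

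\section{Preliminary}
\label{sec:prelim}

\subsection{General notation}

For a finite set $V$, let $\mathscr M(V)$ be the set of probability measures on $V$ with full support. A word $w$ over $V$ has length $|w|$ and set of letters $S(w)$. If $w\ne\ew$, then $w^-$ is $w$ without its last letter. We write $\|x\|=\sum_i|x_i|$ and $[k]_t=1+t+\dots+t^{k-1}$, and $\binom{r}{k}_t$ is the Gaussian binomial coefficient. The stochastic order is denoted by $\le_{\rm st}$.

\subsection{Matroidal hypergraphs}

Our reference for matroids is \cite{Oxl11}.

\begin{definition}
A hypergraph $\mbH=(V,\mathcal H)$ is \emph{matroidal of rank $r$} if its hyperedges cover $V$ and are the bases of a matroid of rank $r$ on $V$.
\end{definition}

Throughout the paper, $\mbH$ is matroidal of rank $r\ge2$. The rank of $S\subset V$ is $\rk S=\max_{B\in\mathcal H}|S\cap B|$. It is a submodular function. The \emph{span} of $S$ is $\cl(S)=\{v:\rk(S\cup\{v\})=\rk S\}$, and we write $\cl(w)=\cl(S(w))$ for a word $w$.

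A \emph{flat} is a set equal to its span. The flats form a lattice, with operations $F\cap G$ and $F\vee G=\cl(F\cup G)$. We let $\maF$ be the set of flats other than $\emptyset$ and $V$. Flats of rank $1$, $2$ and $r-1$ are \emph{points}, \emph{lines} and \emph{hyperplanes}. A point may contain several nodes. We write $G\lessdot F$ if $G\subset F$ are flats and $\rk F=\rk G+1$. For fixed $G$, the sets $F\setminus G$ with $G\lessdot F$ partition $V\setminus G$. A \emph{flag} is a sequence $\emptyset=F_0\lessdot\dots\lessdot F_r=V$. Every chain of flats is contained in a flag.

\begin{ex}
The complete $r$-uniform hypergraph is matroidal, and $\maF$ consists of the nonempty sets with fewer than $r$ nodes. A complete $3$-uniform hypergraph of order at least $5$ remains matroidal when pairwise disjoint hyperedges are deleted. The deleted triples become lines.
\end{ex}

\begin{definition}
We call $\mbH$ \emph{projective of order $t\ge2$} if its flats form the lattice of subspaces of a finite projective geometry with $t+1$ points on each line. For $r=3$, non-Desarguesian planes are allowed.
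\end{definition}

The subspaces of $\mathbb F_t^r$ give an example for every prime power $t$. In a projective hypergraph, a flat of rank $k$ contains $[k]_t$ points. If $G\subset F$ are flats of ranks $j<k$, then exactly $[k-j]_t$ flats $J$ satisfy $G\subset J\lessdot F$.

The matroid is \emph{connected} if $V$ has no partition into two nonempty sets whose ranks add up to $r$. The two sets of such a partition are necessarily flats. We shall use the following classical fact.

\begin{proposition}
\label{prop:birkhoff}
If the matroid is connected, $r\ge3$, and every hyperplane meets every line, then $\mbH$ is projective.
\end{proposition}

Indeed, a hyperplane meeting every line is modular, intersections of modular flats are modular, and a connected matroid of rank at least $3$ whose flats are all modular is a projective geometry up to parallel elements \cite[Section 6.9]{Oxl11}.

\section{The model}
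\label{sec:model}

\subsection{First Come, First Matched}

Fix $\mu\in\mathscr M(V)$. One item arrives at each time $n\ge1$, and the classes $V_n$ of the items are i.i.d.\ with law $\mu$. If the new item and $r-1$ waiting items have classes forming a hyperedge, one such group leaves at once. Otherwise the new item waits.

The policy \textsc{fcfm} selects the group whose oldest item is as old as possible, as in \cite{RM21}. We break ties by the second oldest item, then by the third oldest, and so on. This is the only policy considered below.

The \emph{buffer-content} $W_n$ is the word of the classes of the items waiting at time $n$, oldest first. The \emph{class-content} $X_n=(X_n(v))_{v\in V}$ counts these items by class. The sequence $(W_n)$ is a Markov chain on $\mbW=\{w:\cl(w)\ne V\}$. On a complete uniform hypergraph the classes to be matched are uniquely determined, so $(X_n)$ is the same under all the policies of \cite{RM21}.

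\subsection{System dynamics}

Consider a row of bins, initially empty. Put each arriving item in the first bin whose content does not span its class. A bin is \emph{full} if it holds $r$ items, and \emph{open} otherwise.

\begin{lemma}
\label{lem:bins}
The spans of the successive bins are nonincreasing. The full bins are the groups matched by \textsc{fcfm}. The open bins are those obtained by applying the same rule to the word $W_n$.
\end{lemma}

\begin{proof}
An item lies in the span of every bin that it passes, which gives the first claim. Hence the bins become full in order. For every $m$, the items that pass the first $m$ bins are distributed among the others by the same rule.

Suppose inductively that the open bins hold exactly the waiting items. The first open bin then consists of the letters of $W_n$ that are not spanned by their predecessors. An arrival $v$ causes a matching if and only if $\cl(W_n)$ is a hyperplane not containing $v$, that is, if and only if $v$ fills this bin. The possible partners of $v$ are then the bases of the set of waiting items. The first open bin is the basis chosen by the greedy algorithm in order of arrival, so it is the lexicographically oldest one.
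\end{proof}

Any buffer can be emptied by filling its bins in turn, so $(W_n)$ is irreducible.

For $F\in\maF$, let $N_n(F)$ be the number of bins of span $F$ at time $n$. The \emph{flat-content} $N_n$ is a Markov chain with values in
\[
\maC=\{a\in\R_+^{\maF}:\text{ the support of $a$ is a chain}\}.
\]
For $a\in\maC$, $v\in V$ and $1\le i\le r$, set
\[
h_v(a)=\sum_{F\ni v}a_F,\qquad \lambda_i(a)=\sum_{F:\,\rk F\ge i}a_F .
\]
We call $\lambda(a)$ the \emph{shape} of $a$. It is nonincreasing, $\lambda_r(a)=0$, and $\|\lambda(N_n)\|=\|X_n\|$.

In state $a$, an arrival $v$ enters the open bin of index $h_v(a)+1$. Let $(F_i)$ be a flag containing the support of $a$. If $v\in F_i\setminus F_{i-1}$, then $h_v(a)=\lambda_i(a)$, and
\begin{equation}
\label{eq:shape}
\text{the new shape is obtained by adding $1$ to $\lambda_i(a)$ and sorting,}
\end{equation}
after which $(1,\dots,1)$ is subtracted if a bin has been filled.

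\subsection{Stability of the matching model}

The model is \emph{stable} if $(W_n)$ is positive recurrent. We then denote its stationary law by $\pi$, and the stationary class-content and flat-content by $X$ and $N$. For a flat $F$, put
\[
\delta_\mu(F)=\rk F-r\mu(F),
\]
and let
\[
\mathscr N(\mbH)=\{\mu\in\mathscr M(V):\delta_\mu(F)>0\text{ for all }F\in\maF\}.
\]
Stability under any policy requires $\mu$ to be interior to the cone generated by the indicator vectors of the hyperedges \cite[Theorem 3.1]{Mat26}, \cite{NB26}. For $F\in\maF$, the linear form $x\mapsto(\rk F)\,x(V)-r\,x(F)$ is nonzero, and it is nonnegative on that cone. Hence
\begin{equation}
\label{eq:necessary}
\text{if the model is stable, then }\mu\in\mathscr N(\mbH).
\end{equation}
The converse will follow from Theorem \ref{thm:compare}.

\section{Exact product forms}
\label{sec:PF}

\begin{definition}
\label{def:PF}
A stable model has a \emph{product form} if there is a function $f$ such that $\pi(wv)=\pi(w)f(S(w),v)$ for every word $w$ and letter $v$ with $wv\in\mbW$.
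\end{definition}

This includes \eqref{eq:PF} for an arbitrary set function $\nu$.

\subsection{A criterion}

We first show that the factors can only depend on spans.

\begin{lemma}
\label{lem:span}
If the model has a product form, there is a positive function $g$ such that
\begin{equation}
\label{eq:g}
\pi(wv)=\pi(w)\,\mu(v)\,g\bigl(\cl(w),\cl(wv)\bigr),\qquad wv\in\mbW .
\end{equation}
\end{lemma}

\begin{proof}
We claim that, in any stable model, $\pi(w)/\prod_k\mu(w_k)$ depends only on the sequence of spans $(\cl(w_1\cdots w_k))_{k\le|w|}$. For $w\ne\ew$, the ratio $\pi(w)/\pi(\ew)$ is the sum of the probabilities of the finite arrival sequences that lead from $\ew$ to $w$ without returning to $\ew$. Take such a sequence, and let $m$ be the number of bins that it fills. Let $w^*$ have the same sequence of spans as $w$, and replace each surviving item $w_k$ by $w^*_k$.

In the original sequence, when $w_k$ arrives, each of the first $m$ bins spans $w_1,\dots,w_k$. It therefore spans $w_k^*$. By induction on time, these bins receive the same items after the replacement. The other bins hold a prefix of $w^*$, so none of them is filled. Thus the buffer size is unchanged at all times, and the final state is $w^*$. The replacement is a bijection between the arrival sequences for $w$ and for $w^*$, which proves the claim.

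Now let $u\in\cl(w)$. The words $wuv$ and $ww_1v$ have the same sequence of spans, so $f(S(w)\cup\{u\},v)=f(S(w),v)$. Hence $f(S(w),v)=f(\cl(w),v)$. By the claim again, $f(\cl(w),v)/\mu(v)$ depends on $v$ only through $\cl(wv)$.
\end{proof}

\begin{definition}
Two real functions $\nu,\theta$ on the flats form a \emph{balanced pair} if $\nu(\emptyset)=0$, $\nu(V)=\theta(\emptyset)=\theta(V)=1$, $\theta>0$, and
\begin{align}
\theta(F)\bigl(\nu(F)-\nu(J)\bigr)&=\mu(F\setminus J)\,\theta(J)&&\text{for all }J\lessdot F,\label{eq:B1}\\
\nu(F)-\nu(G)&=\sum_{J:\,G\subset J\lessdot F}\bigl(\nu(F)-\nu(J)\bigr)&&\text{for all flats }G\subset F.\label{eq:B2}
\end{align}
\end{definition}

By \eqref{eq:B1}, $\nu$ is then strictly increasing. For $\theta>0$, the two conditions are together equivalent to
\begin{equation}
\label{eq:B3}
\theta(F)\bigl(\nu(F)-\nu(G)\bigr)=\sum_{J:\,G\subset J\lessdot F}\mu(F\setminus J)\,\theta(J)\qquad\text{for all flats }G\subset F,
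\end{equation}
since \eqref{eq:B1} is the case $G\lessdot F$ of \eqref{eq:B3}.

\begin{proposition}
\label{prop:criterion}
\leavevmode
\begin{enumerate}
\item[(i)] If $(\nu,\theta)$ is a balanced pair, then the measure
\[
p(w)=\prod_{k=1}^{|w|}\frac{\mu(w_k)}{\nu(\cl(w_1\cdots w_k))}
\]
is invariant for $(W_n)$. For every integer vector $a\in\maC$, it gives mass $\prod_F\theta(F)^{a_F}$ to the set of words of flat-content $a$.
\item[(ii)] If the model is stable and has a product form, then a balanced pair exists.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $p$ be a positive measure on $\mbW$ that satisfies \eqref{eq:g}, in place of $\pi$, for some $g$. Let $R(w')$ be the word $w'$ with the letters of its first bin deleted. For a flat $F\ne V$ and a word $w$ with letters in $F$, define the finite positive sum
\[
Z_F(w)=\sum_{w':\ \cl(w')=F,\ R(w')=w}p(w').
\]
In particular, $Z_\emptyset(\ew)=p(\ew)$. Let $F\in\maF$, and consider the last letter of a word $w'$ in this sum. If it is not in the first bin, it is the last letter of $w$. Otherwise it raises the span from some $J\lessdot F$ to $F$. Therefore
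\begin{equation}
\label{eq:rec}
Z_F(w)=\mu(w_{|w|})\,g(F,F)\,Z_F(w^-)+\sum_{J:\,\cl(w)\subset J\lessdot F}\mu(F\setminus J)\,g(J,F)\,Z_J(w),
\end{equation}
where the first term is absent if $w=\ew$. Set $Z_V=p$ and $g(\cdot,V)=1$. By Lemma \ref{lem:bins}, \emph{equation \eqref{eq:rec} for $F=V$ is the global balance equation at $w$}.

\medskip
(i) Here $g(\cdot,F)=1/\nu(F)$. Substitute $\theta(F)p$ for $Z_F$ and $\theta(J)p$ for $Z_J$ on the right of \eqref{eq:rec}. With $G=\cl(w)$, the result is
\[
\frac{p(w)}{\nu(F)}\Bigl(\theta(F)\nu(G)+\sum_{G\subset J\lessdot F}\mu(F\setminus J)\theta(J)\Bigr)=\theta(F)p(w),
\]
by \eqref{eq:B3}. Induction on $\rk F$ and on $|w|$ gives $Z_F=\theta(F)p$ for all $F\ne V$. The same computation for $F=V$ proves invariance.

A word has bins of spans $F_1\supset\dots\supset F_m$ if and only if it has span $F_1$ and its image under $R$ has bins of spans $F_2\supset\dots\supset F_m$. The second assertion follows by induction on $m$.

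\medskip
(ii) Take $p=\pi$, with $g$ given by Lemma \ref{lem:span}. Then \eqref{eq:rec} holds for all $F\ne\emptyset$. Put $\nu(\emptyset)=0$, $\nu(F)=1/g(F,F)$ for $F\neq\emptyset$, $\theta(V)=1$ and $T_F=Z_F/\pi$. By downward induction on $\rk G$, we define $\theta(G)>0$ for each flat $G\ne V$, and prove that:
\begin{enumerate}
\item[(a)] $g(G,G')=1/\nu(G')$ whenever $G\lessdot G'$;
\item[(b)] $T_F(w)=\theta(F)$ whenever $\cl(w)=G\subset F$;
\item[(c)] \eqref{eq:B3} holds for $G$ and all $F\supset G$.
\end{enumerate}
Assume this for flats of larger rank, and let $\cl(w)=G$. Statement (a) for $G'=V$ and statement (b) for $F=V$ hold by convention.

Let $G\lessdot G'\ne V$, $v\in G'\setminus G$ and $F\supset G'$. By the induction hypothesis, \eqref{eq:rec} at the word $wv$ reads
\[
\nu(F)\theta(F)\pi(wv)=\mu(v)Z_F(w)+\theta(F)\bigl(\nu(F)-\nu(G')\bigr)\pi(wv).
\]
Hence $T_F(w)=\theta(F)\nu(G')g(G,G')$. Taking $F=V$ proves (a). It follows that (b) holds for every $F\ne G$.

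If $G\ne\emptyset$, let $\tilde w=wv$ with $v\in G$. Equation \eqref{eq:rec} for $F=G$ gives $T_G(\tilde w)=T_G(w)$. If $G=\emptyset$, let $\tilde w=w=\ew$. In both cases, for $F\supsetneq G$, equation \eqref{eq:rec} at $\tilde w$ reads
\[
\nu(F)\theta(F)=\nu(G)\theta(F)+\sum_{G\subset J\lessdot F}\mu(F\setminus J)\,T_J(\tilde w).
\]
When $G\lessdot F$, the sum has the single term $J=G$. So $T_G(w)$ does not depend on $w$, and we call it $\theta(G)$. This completes (b), and the same equation for general $F$ is (c).

Finally, $\theta(\emptyset)=T_\emptyset(\ew)=1$. Thus $(\nu,\theta)$ is balanced.
\end{proof}

\subsection{Projective hypergraphs}

For real $t>1$, let
\[
\xi_t=U+\zeta_1+\dots+\zeta_{r-1},
\]
where the summands are independent, $U$ is uniform on $\{0,\dots,r-1\}$, and $\PP(\zeta_i=k)=(1-t^{-i})t^{-ik}$ for $k\ge0$.

\begin{theorem}
\label{thm:proj}
Let $\mbH$ be projective of rank $r\ge2$ and order $t$, and let $\mu$ give the same mass to all points. Then the \textsc{fcfm} model is stable. Its stationary law is \eqref{eq:PF}, where $\nu(S)$ is the proportion of hyperplanes that do not contain $S$, and
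\[
\pi(\ew)=\frac1r\prod_{i=1}^{r-1}\bigl(1-t^{-i}\bigr).
\]
The buffer size $\|X\|$ has the law of $\xi_t$. For every integer vector $a\in\maC$,
\begin{equation}
\label{eq:flatlaw}
\PP(N=a)=\pi(\ew)\prod_{F\in\maF}t^{-\rk F\,(r-\rk F)\,a_F}.
\end{equation}
\end{theorem}

\begin{proof}
A flat $F$ of rank $k$ has
\[
\mu(F)=\frac{[k]_t}{[r]_t},\qquad \nu(F)=1-\frac{[r-k]_t}{[r]_t}=\frac{t^{r-k}[k]_t}{[r]_t}.
\]
Set $\theta(F)=t^{-k(r-k)}$. For $J\lessdot F$ we have
\[
\mu(F\setminus J)=\frac{t^{k-1}}{[r]_t},\qquad \nu(F)-\nu(J)=\frac{t^{r-k}}{[r]_t},\qquad\frac{\theta(F)}{\theta(J)}=t^{2k-1-r},
\]
which gives \eqref{eq:B1}. For $\rk G=j$, condition \eqref{eq:B2} is the identity $[r-j]_t-[r-k]_t=[k-j]_t\,t^{r-k}$. So Proposition \ref{prop:criterion}(i) applies, and it remains to sum the measure $p$.

Let $s=1/t$ and $(z;s)_m=\prod_{i=0}^{m-1}(1-zs^i)$. When a word is extended by one letter, the letters that keep its rank equal to $k$ have total weight $s^{r-k}$. Those that raise its rank from $k-1$ to $k$ have total weight $t^{2k-1-r}[r-k+1]_t/[k]_t$. The product of the latter weights over $k\le d$ is $t^{-d(r-d)}\binom rd_t=\binom rd_s$. Hence, for $0\le z<1$,
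\[
\sum_{w\in\mbW}p(w)z^{|w|}
=\sum_{d=0}^{r-1}\binom rd_s\frac{z^d}{\prod_{k=1}^d(1-zs^{r-k})}
=\frac1{(z;s)_r}\sum_{d=0}^{r-1}\binom rd_s z^d\,(z;s)_{r-d}.
\]
The last sum, extended to $d=r$, equals $1$. This follows by induction on $r$ from $\binom rd_s=\binom{r-1}d_s+s^{r-d}\binom{r-1}{d-1}_s$. Therefore
\[
\sum_{w\in\mbW}p(w)z^{|w|}=\frac{1-z^r}{(z;s)_r}=\frac{1+z+\dots+z^{r-1}}{\prod_{i=1}^{r-1}(1-zt^{-i})}.
\]
Letting $z\uparrow1$ shows that $p$ is finite, so the model is stable, and gives $\pi(\ew)$. After normalization, the right-hand side is the generating function of $\xi_t$.
\end{proof}

\begin{ex}
Take the $7$ points of the Fano plane as nodes, and its $28$ non-collinear triples as hyperedges. Under uniform arrivals,
\[
\pi(w)=\tfrac18\,4^{-i}\,6^{-(|w|-i)},
\]
where $i$ is the length of the initial run of equal letters of $w$. The mean buffer size is $7/3$.
\end{ex}

\subsection{The converse}

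In rank $2$ the hypergraph is a graph, and \eqref{eq:PF} holds for every stable model \cite{MBM21}. In higher rank, Theorem \ref{thm:proj} describes the only case.

\begin{theorem}
\label{thm:converse}
Let $\mbH$ be matroidal of rank $r\ge3$, and let $\mu\in\mathscr M(V)$. The \textsc{fcfm} model is stable and has a product form, in the sense of Definition \ref{def:PF}, if and only if $\mbH$ is projective and $\mu$ gives the same mass to all points.
\end{theorem}

\begin{proof}
Sufficiency is Theorem \ref{thm:proj}. For necessity, let $(\nu,\theta)$ be the balanced pair given by Proposition \ref{prop:criterion}(ii).

\medskip
\emph{Step 1: $\mbH$ is projective.} Give each hyperplane $H$ the weight $\sigma(H)=1-\nu(H)>0$. By \eqref{eq:B2} with $F=V$, the measure $\sigma$ is a probability, and $\nu(G)=\sigma\{H:G\not\subset H\}$ for every flat $G$. If $P$ is a point of a line $L$, it follows that $\nu(L)-\nu(P)=\sigma\{H:H\cap L=P\}$. So \eqref{eq:B2} for $G=\emptyset$ and $F=L$ reads
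\[
\sigma\{H:L\not\subset H\}=\sigma\{H:H\cap L\text{ is a point}\}.
\]
Thus every hyperplane meets $L$. Moreover the matroid is connected. Otherwise two flats $V_1,V_2\in\maF$ would satisfy $\delta_\mu(V_1)+\delta_\mu(V_2)=0$, contrary to \eqref{eq:necessary}. Proposition \ref{prop:birkhoff} now applies.

\medskip
\emph{Step 2: intervals of length two.} Let $G\subset F$ be flats with $\rk F=\rk G+2$. By Step 1, at least three flats $J$ satisfy $G\lessdot J\lessdot F$. For these flats put
\[
x_J=\frac{\mu(J\setminus G)}{\mu(F\setminus G)},\qquad y_J=\frac{\nu(F)-\nu(J)}{\nu(F)-\nu(G)}.
\]
Both $x$ and $y$ are positive probability vectors, the latter by \eqref{eq:B2}. We claim that $x=y$.

Two applications of \eqref{eq:B1} give
\[
\frac{\theta(F)}{\theta(G)}=\frac{\mu(F\setminus G)^2}{(\nu(F)-\nu(G))^2}\cdot\frac{x_J(1-x_J)}{y_J(1-y_J)}.
\]
So the vectors $(x_J(1-x_J))_J$ and $(y_J(1-y_J))_J$ are proportional. Let $P_x$ and $P_y$ be the probability measures on pairs $(J,J')$ with $J\ne J'$ that are proportional to $x_Jx_{J'}$ and to $y_Jy_{J'}$. They have the same marginals. The function $\log(P_x/P_y)$ has the form $\varphi(J)+\varphi(J')$, so
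\[
\sum_{J\ne J'}\bigl(P_x(J,J')-P_y(J,J')\bigr)\log\frac{P_x(J,J')}{P_y(J,J')}=0 .
\]
Each term is nonnegative, whence $P_x=P_y$. Thus $(x_J/y_J)(x_{J'}/y_{J'})$ is the same for all $J\ne J'$. Since there are at least three indices, $x_J/y_J$ is constant, and $x=y$.

For $A\lessdot B$, define $\kappa(A,B)=\mu(B\setminus A)(\nu(B)-\nu(A))$. From $x=y$ we obtain
\begin{equation}
\label{eq:kappa}
\kappa(G,J)=\kappa(J,F)=\mu(F\setminus G)\bigl(\nu(F)-\nu(G)\bigr)\,x_J(1-x_J).
\end{equation}

\medskip
\emph{Step 3: $\mu$ is uniform on the points.} Let $L$ be a line. Since $r\ge3$, there is a flat $B$ with $L\lessdot B$. For each point $P\subset L$, equation \eqref{eq:kappa} for the interval $[P,B]$ gives $\kappa(P,L)=\kappa(L,B)$, which does not depend on $P$. By \eqref{eq:kappa} for the interval $[\emptyset,L]$, neither does $x_P(1-x_P)$, where $x_P=\mu(P)/\mu(L)$. As $L$ has at least three points, $x_P+x_{P'}<1$ for $P\neq P'$. Hence $x_P=x_{P'}$. Any two points lie on a line, which completes the proof.
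\end{proof}

\begin{remark}
In particular, a complete $r$-uniform hypergraph with $r\ge3$ has no product form, whatever $\mu$ is, because its lines have two points.
\end{remark}

\section{Comparison of systems}
\label{sec:compare}

Although exact product forms are rare, Theorem \ref{thm:proj} gives information on all matroidal hypergraphs.

\begin{theorem}
\label{thm:compare}
Let $\mbH$ be matroidal of rank $r$, let $\mu\in\mathscr M(V)$, and let $t>1$ be real. If
\begin{equation}
\label{eq:tcond}
\mu(F)\le\frac{[\rk F]_t}{[r]_t}\qquad\text{for all }F\in\maF,
\end{equation}
then the \textsc{fcfm} model is stable and $\|X\|\le_{\rm st}\xi_t$. Every $\mu\in\mathscr N(\mbH)$ satisfies \eqref{eq:tcond} for some $t>1$.
\end{theorem}

By Theorem \ref{thm:proj}, the bound is attained whenever $t$ is a prime power.

\begin{proof}
The last assertion holds because $[k]_t/[r]_t\to k/r$ as $t\downarrow1$.

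Define a reference chain on the nonincreasing vectors of $r$ nonnegative integers. At each step, choose an index $i$ with probability $t^{i-1}/[r]_t$, add $1$ to coordinate $i$, and sort. Subtracting the last coordinate from all coordinates gives an irreducible chain on shapes, which we call the reduced chain.

Suppose first that $t$ is a prime power. By \eqref{eq:shape}, the reduced chain is then the shape process of a model of Theorem \ref{thm:proj}. By \eqref{eq:flatlaw}, its stationary law is
\[
m_t(\lambda)=\frac1r\prod_{i=1}^{r-1}(1-t^{-i})\cdot f_\lambda(t)\prod_{k=1}^{r-1}t^{-k(r-k)(\lambda_k-\lambda_{k+1})}.
\]
Here $f_\lambda(t)$ counts the chains of subspaces with dimensions $\{k:\lambda_k>\lambda_{k+1}\}$. It is a Gaussian multinomial coefficient, hence a polynomial in $t$ with nonnegative coefficients.

Each balance equation for $m_t$, and each identity $\sum_{\|\lambda\|=n}m_t(\lambda)=\PP(\xi_t=n)$, is an equality between rational functions of $t$ with no pole in $(1,\infty)$. They hold for all prime powers, hence for all $t>1$. So for every $t>1$ the reduced chain is positive recurrent, and its stationary size has the law of $\xi_t$.

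Write $s_k(\lambda)=\lambda_1+\dots+\lambda_k$. For nonincreasing integer vectors with the same sum, write $\lambda\preceq\lambda'$ if $s_k(\lambda)\le s_k(\lambda')$ for all $k$. We claim that this relation is preserved if we add $1$ to $\lambda_i$ and to $\lambda'_{i'}$, with $i'\le i$, and then sort. The operation increases $s_k(\lambda)$ exactly when $\lambda_i\ge\lambda_k$. A violation at $k$ would therefore require
\[
s_k(\lambda)=s_k(\lambda'),\qquad\lambda_i\ge\lambda_k,\qquad\lambda'_{i'}<\lambda'_k .
\]
Then $k<i'\le i$ and $\lambda_k=\dots=\lambda_{i'}$. Also $\lambda'_k\le\lambda_k$, since $s_{k-1}(\lambda)\le s_{k-1}(\lambda')$. This gives $s_{i'}(\lambda')<s_{i'}(\lambda)$, a contradiction.

Start the model and the reference chain from zero. Let $\Lambda_n$ be the shape of the model with the full bins included, and let $\Lambda'_n$ be the reference chain. Given the past, the index $i$ in \eqref{eq:shape} satisfies $\PP(i\le k)=\mu(F_k)\le[k]_t/[r]_t$. We can thus couple the chains so that the reference index never exceeds $i$. Then $\Lambda_n\preceq\Lambda'_n$ for all $n$, and
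\[
\|X_n\|=n-r\Lambda_n(r)\le n-r\Lambda'_n(r).
\]
The right-hand side is the size of the reduced chain. So the model is empty whenever the reduced chain is, and it is stable. The stochastic inequality follows by taking time averages.
\end{proof}

\begin{ex}
On a complete $r$-uniform hypergraph with $\max_v\mu(v)<1/r$, condition \eqref{eq:tcond} holds for the solution $t>1$ of $[r]_t=1/\max_v\mu(v)$.
\end{ex}

For $a\in\maC$, let $\bar\lambda(a)$ be the centred shape, $\bar\lambda_i(a)=\lambda_i(a)-\|\lambda(a)\|/r$. Put $Q(a)=\sum_i\bar\lambda_i(a)^2$. A similar measure of imbalance is used for each hyperedge in \cite{NB26}. By \eqref{eq:shape}, an arrival $v$ in state $a$ changes $Q$ by $2h_v(a)+1-(2\|\lambda(a)\|+1)/r$. Averaging over $v$ gives
\begin{equation}
\label{eq:driftQ}
\E\bigl[Q(N_{n+1})-Q(N_n)\mid N_n=a\bigr]=1-\frac1r-\frac2r\sum_{F\in\maF}\delta_\mu(F)\,a_F .
\end{equation}

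\begin{corollary}
\label{cor:moments}
For $\mu\in\mathscr N(\mbH)$ and $k\ge1$,
\[
\E\|X\|^k\le C_{r,k}\Bigl(\min_{F\in\maF}\delta_\mu(F)\Bigr)^{-k}
\qquad\text{and}\qquad
\sum_{F\in\maF}\delta_\mu(F)\,\E N(F)=\frac{r-1}2,
\]
where $C_{r,k}$ depends only on $r$ and $k$.
\end{corollary}

\begin{proof}
The functions $t\mapsto[j]_t/[r]_t$ are Lipschitz on $[1,2]$. So \eqref{eq:tcond} holds for $t=1+c_r\min_F\delta_\mu(F)$, with a small constant $c_r>0$. This gives the moment bound. In particular $Q(N)$ is integrable, and the stationary mean of \eqref{eq:driftQ} is zero.
\end{proof}

For the complete $r$-uniform hypergraph of order $q>r$ with uniform arrivals, the identity reduces to the formula $\E\|X\|=q(r-1)/(2(q-r))$ of \cite{NVGT20}.

\section{Product forms in heavy traffic}
\label{sec:heavy}

\subsection{The limit law}

Fix a matroidal hypergraph $\mbH$. Consider measures $\mu_j\in\mathscr N(\mbH)$ and positive numbers $\eps_j\to0$ such that
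\begin{equation}
\label{eq:HT}
\mu_j\to\mu^*\qquad\text{and}\qquad\frac{\delta_{\mu_j}(F)}{\eps_j}\to c(F)\in(0,\infty]\quad\text{for all }F\in\maF .
\end{equation}
The measure $\mu^*$ need not have full support. A flat $F\in\maF$ is \emph{critical} if $c(F)<\infty$, and \emph{slack} otherwise. We assume that some flat is critical. Every sequence in $\mathscr N(\mbH)$ with $\min_F\delta_{\mu_j}(F)\to0$ has a subsequence of this kind, with $\eps_j$ equal to that minimum.

\begin{theorem}
\label{thm:heavy}
Let $\mbH$ be matroidal of rank $r$, and assume \eqref{eq:HT} with at least one critical flat. Choose a maximal chain of critical flats with probability proportional to the product of $1/c(F)$ over the chain. Given the chain, let the variables $a^*_F$ be independent and exponential with rates $2c(F)$ for $F$ in the chain, and zero otherwise. Then the stationary flat-content and class-content of the \textsc{fcfm} model with arrival law $\mu_j$ satisfy
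\[
\eps_jN\longrightarrow a^*\qquad\text{and}\qquad\eps_jX(v)\longrightarrow r\mu^*(v)\sum_{F\ni v}a^*_F\quad(v\in V),
\]
jointly in distribution, with convergence of all moments.
\end{theorem}

Equivalently, $a^*$ has density proportional to $\prod_F e^{-2c(F)a_F}$, with the same constant on the orthant of each maximal critical chain. This is the continuous counterpart of \eqref{eq:flatlaw}.

\begin{ex}
On a complete $r$-uniform hypergraph, $\delta_\mu(F)=\sum_{v\in F}(1-r\mu(v))$ for $F\in\maF$. Let $B$ be the set of nodes for which $(1-r\mu_j(v))/\eps_j$ has a finite limit $c_v>0$. Then $|B|\le r$, and the critical flats are the nonempty subsets of $B$ with fewer than $r$ nodes. If $|B|<r$, the variables $\eps_jX(v)$, $v\in B$, converge to independent exponential variables with rates $2c_v$. If $|B|=r$, their limit is carried by the boundary of the orthant $\R_+^B$, where it has density proportional to $\exp(-2\sum_vc_vx_v)$.
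\end{ex}

The rest of this section proves Theorem \ref{thm:heavy}. We drop the index $j$ and write $\delta=\delta_\mu$. All chains are stationary. The letters $C,C'$ denote positive constants independent of $j$, whose values may change.

\subsection{A quadratic form on the flats}

For flats $F$ and $G$, set
\[
\Gamma(F,G)=\rk F+\rk G-\rk(F\vee G)-\frac{\rk F\,\rk G}{r}.
\]
This vanishes if one of the flats is $\emptyset$ or $V$. Extend $\Gamma$ bilinearly to $\R^{\maF}$. For $a,b\in\maC$, put
\[
d(a,b)^2=\Gamma(a,a)-2\Gamma(a,b)+\Gamma(b,b).
\]
The next proof uses the Jordan--H\"older permutation of two flags (see \cite{Abe91}).

\begin{lemma}
\label{lem:dist}
For $a,b\in\maC$, we have $\Gamma(a,a)=Q(a)$ and $d(a,b)^2\ge0$. Moreover:
\begin{enumerate}
\item[(i)] $|a_F-b_F|\le2d(a,b)$ for all $F\in\maF$;
\item[(ii)] $d(a,b)\le C\|a-b\|$ if the supports of $a$ and $b$ lie in a common chain;
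\item[(iii)] $|d(N_{n+1},b)-d(N_n,b)|\le1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take flags $(F_i)$ and $(G_k)$ containing the supports of $a$ and $b$. Let $u(i,k)=i+k-\rk(F_i\vee G_k)$. By submodularity, the integers
\[
u(i,k)-u(i-1,k)-u(i,k-1)+u(i-1,k-1),\qquad1\le i,k\le r,
\]
are nonnegative. Their row and column sums equal $1$, since $u(i,0)=u(0,k)=0$, $u(i,r)=i$ and $u(r,k)=k$. So there is a permutation $\varpi$, depending only on the flags, such that $u(i,k)=|\{l\le i:\varpi(l)\le k\}|$. It is the identity if the flags coincide. Summing against $a$ and $b$ gives $\Gamma(a,b)=\sum_l\bar\lambda_l(a)\bar\lambda_{\varpi(l)}(b)$. Hence $\Gamma(a,a)=Q(a)$, and
\begin{equation}
\label{eq:dist}
d(a,b)^2=\sum_{l=1}^r\bigl(\bar\lambda_l(a)-\bar\lambda_{\varpi(l)}(b)\bigr)^2 .
\end{equation}
This proves (ii).

An arrival enlarges the span of one bin, and keeps it inside the spans of the preceding bins. So the supports of $N_n$ and $N_{n+1}$ lie in a common flag. Their centred shapes are at Euclidean distance at most $1$, and (iii) follows from \eqref{eq:dist}.

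For (i), by symmetry it suffices to show $b_F\ge a_F-2d(a,b)$ when $a_F>2d(a,b)$. Then $F=F_k$ for some $k$. For $l\le k<l'$, equation \eqref{eq:dist} gives
\[
\lambda_{\varpi(l)}(b)-\lambda_{\varpi(l')}(b)\ge a_F-2d(a,b)>0 .
\]
As $\lambda(b)$ is nonincreasing, $\varpi$ preserves $\{1,\dots,k\}$. Hence $u(k,k)=k$, that is, $G_k=F$. Choosing $l,l'$ with $\varpi(l)=k$ and $\varpi(l')=k+1$ gives the result.
\end{proof}

Let $A_n(F)$ be the number of arrivals with class in $F$ at times $1,\dots,n$. The next lemma shows that the model satisfies exact reflection equations.

\begin{lemma}
\label{lem:reflect}
For each $F\in\maF$,
\begin{equation}
\label{eq:reflect}
\Gamma(N_n,F)=\Gamma(N_0,F)+\bigl(A_n(F)-n\mu(F)\bigr)-\frac{n\,\delta(F)}{r}+I_n(F),
\end{equation}
where $I_0(F)=0$, the sequence $I_n(F)$ is nondecreasing, and $I_{n+1}(F)=I_n(F)$ whenever $N_n(F)>0$.
\end{lemma}

\begin{proof}
Suppose that $v=V_{n+1}$ enters a bin of span $G$, so that $v\notin G$. The rank of the bin increases by $1$. The rank of its join with $F$ increases by $1$ unless $v\in G\vee F$. Hence
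\[
\Gamma(N_{n+1},F)-\Gamma(N_n,F)=\ind_{\{v\in G\vee F\}}-\frac{\rk F}r .
\]
This is \eqref{eq:reflect}, with $I_{n+1}(F)-I_n(F)=\ind_{\{v\in(G\vee F)\setminus F\}}$. If $N_n(F)>0$, then $G$ and $F$ are comparable by Lemma \ref{lem:bins}. So $G\vee F$ is $G$ or $F$, and the indicator vanishes.
\end{proof}

Combining \eqref{eq:driftQ} and \eqref{eq:reflect}, we obtain, for every $b\in\maC$,
\begin{equation}
\label{eq:driftd}
\E\bigl[d(N_{n+1},b)^2-d(N_n,b)^2\mid N_n=a\bigr]\le1+\frac2r\sum_{F\in\maF}\delta(F)(b_F-a_F).
\end{equation}

\subsection{State space collapse and tightness}

Let $\maC^*$ be the set of elements of $\maC$ supported by critical flats.

\begin{lemma}
\label{lem:tight}
The processes $\tau\mapsto\eps N_{\lfloor\tau/\eps^2\rfloor}$ are tight. Every limit process is continuous and takes its values in $\maC^*$.
\end{lemma}

\begin{proof}
We use the following estimate twice. Let $Y_n\ge0$ be an adapted process with $|Y_{n+1}-Y_n|\le1$. If the conditional drift of $Y_n^2$ is at most $\gamma_n$, then that of $Y_n^4$ is at most $2Y_n^2\gamma_n+(2Y_n+1)^2$. If the latter is at most $\rho_n$, with $\rho_n\ge0$, optional stopping gives
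\begin{equation}
\label{eq:max}
y^4\,\PP\Bigl(\max_{n\le m}Y_n\ge y\Bigm|N_0\Bigr)\le Y_0^4+\sum_{n<m}\E[\rho_n\mid N_0].
\end{equation}
For $a\in\maC$, let $a^\circ\in\maC^*$ be $a$ with its slack coordinates set to zero.

\medskip
\emph{Collapse.} Suppose that some flat is slack, since otherwise $\maC^*=\maC$. Let $\eta\le r$ be the least value of $\delta$ on the slack flats, so that $\eta/\eps\to\infty$. Let $D(a)=\min_{b\in\maC^*}d(a,b)$. By Lemma \ref{lem:dist}, the minimum is attained, the increments of $D(N_n)$ are bounded by $1$, and
\[
C'\|a-a^\circ\|\le D(a)\le d(a,a^\circ)\le C\|a-a^\circ\| .
\]
By Corollary \ref{cor:moments}, $\E\|N_0-N_0^\circ\|\le r/\eta$. So $\eps D(N_0)$ and $\eps\,d(N_0,N_0^\circ)$ tend to $0$ in probability.

Apply \eqref{eq:driftd} with a minimizer $b$ for $a$. The slack flats contribute at most $-C'\eta D(a)$. By Lemma \ref{lem:dist}(i), the critical flats contribute at most $C\eps D(a)$. For large $j$, we may therefore take $Y_n=D(N_n)$ and $\gamma_n=1-C'\eta Y_n$. We may also take $\rho_n=C/\eta^2$, because
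\[
\sup_{y\ge0}\bigl(10y^2+2-2C'\eta y^3\bigr)\le C/\eta^2 .
\]
For fixed $T,x>0$, inequality \eqref{eq:max} gives
\[
\PP\Bigl(\max_{n\le T/\eps^2}\eps D(N_n)\ge x\Bigm|N_0\Bigr)\le x^{-4}\Bigl(\eps^4D(N_0)^4+CT\frac{\eps^2}{\eta^2}\Bigr).
\]
The right-hand side tends to $0$ in probability. Thus the rescaled slack coordinates vanish, uniformly on compact time intervals.

\medskip
\emph{Tightness.} Now take $Y_n=d(N_n,N_0^\circ)$. By \eqref{eq:driftd}, we may take $\gamma_n=\gamma:=1+C\eps\|X_0\|$. By Corollary \ref{cor:moments}, $\E\gamma^2\le C$. We have $\E[Y_n^2\mid N_0]\le Y_0^2+n\gamma$, and we may take $\rho_n=10\gamma Y_n^2+2$. The right-hand side of \eqref{eq:max} is then at most $C(Y_0^4+m^2\gamma^2)$.

By Lemma \ref{lem:dist}(i), $\|N_n-N_0\|\le C(Y_n+Y_0)$. Since $\eps Y_0\to0$ in probability, we get, for all $u,x>0$,
\[
\limsup_{j\to\infty}\ \PP\Bigl(\max_{n\le u/\eps^2}\eps\|N_n-N_0\|\ge x\Bigr)\le\frac{Cu^2}{x^4}.
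\]
By stationarity, this holds on each of the $O(T/u)$ intervals of length $u$ that cover $[0,T]$. A union bound, followed by $u\downarrow0$, controls the modulus of continuity. As $\eps N_0$ is tight, the lemma follows from the usual criterion \cite[Sections 7 and 13]{Bil99}.
\end{proof}

\subsection{The critical cone}
\label{subsec:cone}

Let $\maL$ consist of the critical flats together with $\emptyset$ and $V$, and set $c(\emptyset)=c(V)=0$. The function $\delta$ is nonnegative on the flats, and
\[
\delta(F\vee G)+\delta(F\cap G)\le\delta(F)+\delta(G).
\]
So $\maL$ is a sublattice, and $c$ is submodular on it. Each $F\in\maL$ satisfies $\rk F=r\mu^*(F)$. For $F,G\in\maL$, we thus have
\begin{equation}
\label{eq:modular}
r\mu^*(F\vee G)=\rk(F\vee G)\le\rk F+\rk G-\rk(F\cap G)=r\mu^*(F\cup G).
\end{equation}
Equality must hold, because $F\cup G\subset F\vee G$.

It follows that the traces of the members of $\maL$ on the support of $\mu^*$ are closed under union and intersection. These traces are distinct: if $F$ and $G$ have the same trace, then $\rk(F\cap G)=\rk F=\rk G$. By Birkhoff's representation theorem, the support of $\mu^*$ splits into partially ordered blocks, and the traces are exactly the unions of upward closed sets of blocks.

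Let $\maE$ be the space of functions on the support of $\mu^*$ that are constant on each block and have $\mu^*$-mean zero. Equip it with the inner product $\langle y,z\rangle=r\sum_v\mu^*(v)y(v)z(v)$. The order-preserving functions form a closed convex cone $K\subset\maE$ with nonempty interior. For $F\in\maL$, let $\chi_F=\ind_F-\mu^*(F)\in K$. These functions span $\maE$. By the equality in \eqref{eq:modular},
\begin{equation}
\label{eq:cov}
\Gamma(F,G)=\langle\chi_F,\chi_G\rangle=r\operatorname{Cov}_{\mu^*}(\ind_F,\ind_G),\qquad F,G\in\maL .
\end{equation}

Decomposing a function along its level sets shows that $a\mapsto\sum_Fa_F\chi_F$ is a homeomorphism from $\maC^*$ onto $K$. A maximal critical chain corresponds to a total order on the blocks that extends the partial order. The coordinates $a_F$ along the chain are then the differences between successive block values. The coordinate systems of two such orders differ by a unimodular map. So Lebesgue measure on $K$ corresponds to the same multiple of $\prod_Fda_F$ on every maximal chain.

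Finally, define
\[
\Psi\Bigl(\sum_Fa_F\chi_F\Bigr)=\frac1r\sum_{F\text{ critical}}c(F)\,a_F\quad(a\in\maC^*),\qquad\Psi=+\infty\ \text{ outside }K .
\]
This is the Lov\'asz extension of the submodular function $c/r$ on the distributive lattice $\maL$. It is therefore convex \cite{Fuj05}. It is also lower semicontinuous, and it grows at least linearly. Under the above homeomorphism, the law of $a^*$ is the probability measure with density proportional to $e^{-2r\Psi}$.

\subsection{Identification of the limit}

We use the following known result \cite{Cep98,CJ98,ASZ09}. Let $\Psi$ be a lower semicontinuous convex function on a Euclidean space, whose domain has nonempty interior. Let $\sigma>0$ be such that $e^{-2\Psi/\sigma^2}$ is integrable, and let $B$ be a standard Brownian motion. For each $z_0$ in the closure of the domain, there is a pathwise unique continuous process $z_\tau=z_0+\sigma B_\tau+R_\tau$ in that closure such that $R$ has locally bounded variation, $R_0=0$, and
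\begin{equation}
\label{eq:VI}
\langle y-z_\tau,dR_\tau\rangle\ge\bigl(\Psi(z_\tau)-\Psi(y)\bigr)\,d\tau\qquad\text{for all $y$ in the domain}.
\end{equation}
This process solves $dz\in\sigma\,dB-\partial\Psi(z)\,d\tau$. It is Markov, and its unique invariant probability has density proportional to $e^{-2\Psi/\sigma^2}$.

\begin{proof}[Proof of Theorem \ref{thm:heavy}]
By Lemma \ref{lem:tight}, Donsker's theorem and \eqref{eq:cov}, every subsequence has a further subsequence along which, jointly,
\[
\eps N_{\lfloor\tau/\eps^2\rfloor}\to a(\tau),\qquad
\eps\bigl(A_{\lfloor\tau/\eps^2\rfloor}(F)-\lfloor\tau/\eps^2\rfloor\mu(F)\bigr)\to\frac{\langle B_\tau,\chi_F\rangle}{\sqrt r}\quad(F\in\maL).
\]
Here $a$ is a continuous $\maC^*$-valued process whose marginal law does not depend on $\tau$. The process $B$ is a standard Brownian motion in $\maE$, independent of $a(0)$. By Skorokhod's representation theorem, we may assume that the convergence is almost sure and locally uniform.

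Put $z_\tau=\sum_Fa_F(\tau)\chi_F$ and $R_\tau=z_\tau-z_0-B_\tau/\sqrt r$. Let $F$ be critical. By \eqref{eq:reflect} and \eqref{eq:cov}, the process $\eps I_{\lfloor\tau/\eps^2\rfloor}(F)$ converges to a continuous nondecreasing function $I_F$, and
\[
\langle R_\tau,\chi_F\rangle=I_F(\tau)-\frac{c(F)}r\,\tau .
\]
In particular, $R$ has locally bounded variation. By Lemma \ref{lem:reflect}, $I_F$ is constant on every compact interval where $a_F>0$. Thus $a_F\,dI_F=0$. For $y=\sum_Fb_F\chi_F$ with $b\in\maC^*$, we obtain
\begin{align*}
\langle y-z_\tau,dR_\tau\rangle&=\sum_{F\text{ critical}}\bigl(b_F-a_F(\tau)\bigr)\Bigl(dI_F(\tau)-\frac{c(F)}r\,d\tau\Bigr)\\
&=\sum_{F\text{ critical}}b_F\,dI_F(\tau)+\bigl(\Psi(z_\tau)-\Psi(y)\bigr)\,d\tau .
\end{align*}
So \eqref{eq:VI} holds with $\sigma^2=1/r$. The law of $z_0$ is invariant for this diffusion, and therefore has density proportional to $e^{-2r\Psi}$. By Section \ref{subsec:cone}, $a(0)$ has the law of $a^*$. This proves that $\eps N\to a^*$.

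\medskip
For the class-content, extend the stationary model to negative times. The number of matchings at times $-k+1,\dots,0$ is
\[
M_k=\frac{k+\|X_{-k}\|-\|X_0\|}r .
\]
An item of class $v$ arriving at time $-k+1$ enters the open bin of index $h_v(N_{-k})+1$. It is therefore present at time $0$ if and only if $M_k-h_v(N_{-k})\le0$. This difference is nondecreasing in $k$, because a bin that spans $v$ continues to do so.

Fix $T>0$. By Lemma \ref{lem:tight} and stationarity,
\[
\eps\max_{k\le T/\eps}\Bigl|M_k-h_v(N_{-k})-\frac kr+h_v(N_0)\Bigr|\longrightarrow0\quad\text{in probability}.
\]
Since $\eps h_v(N_0)$ is tight, $X_0(v)$ is the number of arrivals of class $v$ among the last $k_v$ arrivals, where $\eps(k_v-r\,h_v(N_0))\to0$ in probability. The functional law of large numbers now gives
\[
\eps\bigl(X_0(v)-r\mu^*(v)\,h_v(N_0)\bigr)\longrightarrow0\quad\text{in probability}.
\]
This proves the joint convergence. The moments converge by Corollary \ref{cor:moments}.
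\end{proof}

\section{Conclusion and perspectives}
\label{sec:conclu}

On matroidal hypergraphs of rank at least $3$, the product form of \textsc{fcfm} survives exactly on projective geometries with uniform arrivals. The formula found for these geometries bounds the buffer of every stable model of the class. In heavy traffic a product form holds for all matroids. The reason is \eqref{eq:cov}: the form $\Gamma$, which governs the reflection, becomes proportional to the covariance of the arrivals.

Our proofs rely on Lemma \ref{lem:bins}, and say nothing about hypergraphs that are not matroidal. We do not know whether such a hypergraph can have a product form if it is simple and has a hyperedge of size at least $3$. Theorem \ref{thm:converse} also leaves room for closed formulas of other kinds, such as finite sums of product forms. Finally, it would be useful to have a rate of convergence in Theorem \ref{thm:heavy}, and to describe the slack flats on their own scales.

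\end{document}
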